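\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}

\title{A sharp moment threshold and closed forms for semiparametric combined gamma kernel estimation with Bayesian adaptive bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Som\'e, Kokonendji, Adjabi, Mamode Khan and Beddek estimate a density on $[0,\infty)^d$ with a parametric start, a product of standard and modified gamma kernels, and one Bayesian bandwidth per observation. Their formula for these bandwidths rests on Stirling's approximation, and the convergence of the resulting estimator is left open. We compute the posterior exactly, for all combinations of kernels and all inverse gamma priors, with closed forms in Lambert's function. We then determine when the estimator converges. If the start is exponential and the prior has shape $n^a$ and means $n^{-b_k}$, the critical number of moments in coordinate $k$ is $\max(2/a,1/b_k)$. Above this threshold we obtain the integrated squared error with exact constants. Below it, the error exceeds $\exp(n^\varepsilon)$ with a probability that does not tend to zero. The customary prior requires $d\le4$ and five moments, twice as many as a fixed bandwidth. Finally, a validated choice of the prior adapts to anisotropic smoothness up to order two and attains the best constant among all $2^d$ combined kernels.
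\end{abstract}

\section{Introduction}

Gamma kernels remove the boundary bias of symmetric kernels on nonnegative data. Chen \cite{C00} introduced a standard and a modified version, Bouezmarni and Rombouts \cite{BR10} took their products, and Som\'e \emph{et al.} \cite{S22} proposed to mix both types and to add a parametric start and Bayesian bandwidths. For which densities does this data-driven estimator converge, and how fast?

Let $\bX_i=(X_{i1},\ldots,X_{id})^\top$, $i=1,\ldots,n$, be independent with density $f$ on $[0,\infty)^d$. Write $g_\rho(z)=z^{\rho-1}e^{-z}/\Gamma(\rho)$. The standard ($\sigma=1$) and modified ($\sigma=0$) gamma kernels are
\[
G^\sigma_{x,h}(u)=\frac1h\,g_{\rho_\sigma(x/h)}\Big(\frac uh\Big),\qquad
\rho_1(t)=1+t,\qquad
\rho_0(t)=\begin{cases}1+t^2/4,&t<2,\\ t,&t\ge2.\end{cases}
\]
A combined kernel is specified by $(\sigma_1,\ldots,\sigma_d)\in\{0,1\}^d$. The semiparametric method of Hjort and Glad \cite{HG95}, adapted to asymmetric kernels in \cite{HS07,KS21}, corrects a positive parametric start $p(\cdot;\theta)$ multiplicatively. This leads to the kernel
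\[
K^\theta_{\bh}(\bx,\bu)=\frac{p(\bx;\theta)}{p(\bu;\theta)}\prod_{k=1}^dG^{\sigma_k}_{x_k,h_k}(u_k).
\]
The choice $p\equiv1$ gives the nonparametric case.

Bayesian adaptive bandwidths go back to Brewer \cite{B00}; see \cite{SK22,KS21} for standard gamma kernels. Under the prior $\Pi$, the coordinates of the bandwidth $\be$ are independent with inverse gamma densities $IG_{\alpha,\beta_k}$, where $IG_{\alpha,\beta}(\eta)=\beta^\alpha\eta^{-\alpha-1}e^{-\beta/\eta}/\Gamma(\alpha)$. Given an estimator $\widehat\theta_n$, the posterior attached to $\bX_i$ is
\begin{equation}\label{post}
\pi(\be\mid\bX_i)\propto\ell_i(\be)\prod_{k=1}^dIG_{\alpha,\beta_k}(\eta_k),\qquad
\ell_i(\be)=\frac1{n-1}\sum_{j\ne i}K^{\widehat\theta_n}_{\be}(\bX_i,\bX_j).
\end{equation}
With $\widehat\bh_i$ the mean of \eqref{post}, the estimator is
\begin{equation}\label{est}
\widehat f_n(\bx)=\frac1n\sum_{i=1}^nK^{\widehat\theta_n}_{\widehat\bh_i}(\bx,\bX_i).
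\end{equation}

The main result of \cite{S22}, its Proposition 3, expresses \eqref{post} as a finite mixture of inverse gamma laws when $\alpha>1/2$. This expression is an approximation: the proof uses Stirling's formula in the interior and replaces $(X_{ik}/2\eta_k)^2$ by an unspecified constant near the boundary. The bias and variance in their Proposition 2 concern deterministic bandwidths, so they do not apply to \eqref{est}. The choice $\alpha=n^{2/5}$, $\beta_k=1$ is recommended in every dimension, there and in the later work \cite{S25} on extended-beta kernels. Recently, Ouimet \cite{O26} obtained minimax rates for the univariate standard gamma kernel, with compact support, known smoothness and no start. He lists data-driven bandwidths and modified kernels as open directions. We know of no published convergence result for \eqref{est}.

This paper replaces the approximate posterior by the exact one (Proposition \ref{P2}) and finds the sharp tail condition under which \eqref{est} converges (Proposition \ref{P3}). The mechanism behind this condition is the following. An observation $u$ with bandwidth $\eta$ is amplified by an exponential start as soon as $u\eta$ is large. An isolated extreme receives a Bayesian bandwidth of order at least $u/\alpha$, so trouble begins near $u=\sqrt\alpha$. Extreme spacings are also known to spoil likelihood cross-validation \cite{SG81}, where they cause oversmoothing.

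Section \ref{S2} states the assumptions and treats fixed bandwidths. Section \ref{S3} contains the two main results and an automatic choice of prior and kernel. Section \ref{S4} works out three examples, and Section \ref{S5} concludes. All proofs are in the Appendix.

\section{Properties of the estimator with a fixed bandwidth vector}\label{S2}

Let $\|\cdot\|$ be the norm of $L^2([0,\infty)^d)$, and let
\[
\gamma_k=\sup\{q\ge0:\ \E X_{1k}^q<\infty\}
\]
be the number of moments of the $k$th margin. The asymptotic results use three assumptions.
\begin{description}
\item[(a1)] $f$ is bounded, $\E\prod_k(1+X_{1k}^{-1/2})<\infty$, and $\gamma_k>0$ for all $k$.
\item[(a2)] $\widehat\theta_n=\theta_0+O_P(n^{-1/2})$ for some $\theta_0$. There are $\mu_1,\ldots,\mu_d\ge0$ and $C$ such that, for $\theta$ in a neighbourhood $\Theta$ of $\theta_0$, the function $L_\theta(\bx,\bu)=\log\{p(\bx;\theta)/p(\bu;\theta)\}$ satisfies
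\[
|L_\theta|\le|\bx-\bu|_\mu:=\sum_k\mu_k|x_k-u_k|,\qquad |L_\theta-L_{\theta_0}|\le C|\theta-\theta_0|\,|\bx-\bu|_\mu .
\]
\item[(a3)] $h_k=n^{-b_k+o(1)}$ and $\alpha=n^{a+o(1)}$ with $a,b_k>0$, and $\beta_k=(\alpha-1)h_k$. Thus $\bh$ is the prior mean.
\end{description}
The start may be misspecified. We put $\I=\{k:\mu_k>0\}$; in the nonparametric case one takes $\I=\emptyset$. The start is called \emph{exponential in direction $k$} if there are $c,C>0$ such that $L_\theta(\bx,\bu)\ge c(u_k-x_k)-C$ whenever $\theta\in\Theta$, $x_k\le u_k$, and the other coordinates of $\bx$ and $\bu$ agree. The usual start $\prod_k\theta_ke^{-\theta_kx_k}$ has this property in every direction. Fitted by maximum likelihood, it satisfies (a2) as soon as second moments exist.

Write $p=p(\cdot;\theta_0)$ and $w=f/p$. If $g/p$ is twice continuously differentiable in $x_k>0$, set
\[
\|g\|_{(k)}=\|g\|+\|p\,\partial_k(g/p)\|+\|(1+x_k)\,p\,\partial_k^2(g/p)\|.
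\]
We call $f$ \emph{smooth} if $\|f\|_{(k)}<\infty$ for all $k$, and we then put
\[
\Psi_k=p\,\big(\sigma_k\partial_kw+\tfrac12x_k\partial_k^2w\big).
\]
More generally, $f$ has \emph{smoothness} $(s_1,\ldots,s_d)\in(0,2]^d$ if $\inf_g\{\|f-g\|+t\|g\|_{(k)}\}=O(t^{s_k/2})$ as $t\to0$, for each $k$. This is a weighted form of anisotropic Nikol'skii smoothness.

Our benchmark is $\widetilde f_n=n^{-1}\sum_iK^{\theta_0}_{\bh}(\cdot,\bX_i)$. Since $1/p$ may grow exponentially, we measure its error in probability and truncate its bias. Fix a $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\begin{gather*}
\chi_{\bh}(\bu)=\prod_{k\in\I}\chi(h_ku_k),\qquad K^\circ_{\bh}(\bx,\bu)=K^{\theta_0}_{\bh}(\bx,\bu)\chi_{\bh}(\bu),\qquad B_{\bh}=\E K^\circ_{\bh}(\cdot,\bX_1)-f,\\
v_n=n^{-1}\prod_kh_k^{-1/2},\qquad V=\E\prod_k(4\pi X_{1k})^{-1/2}.
\end{gather*}

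\begin{Pro}\label{P1}
Assume (a1)--(a3) and $\gamma_k>1/b_k$ for all $k\in\I$. Then:

(i) $\|\widetilde f_n-f\|^2=\{1+o_P(1)\}(\|B_{\bh}\|^2+Vv_n)$, and $\|B_{\bh}\|\to0$;

(ii) if $f$ is smooth, then $\|B_{\bh}-\sum_kh_k\Psi_k\|=o(\sum_kh_k+n^{-1/2})$;

(iii) if $f$ has smoothness $(s_1,\ldots,s_d)$, then $\|B_{\bh}\|=O(\sum_kh_k^{s_k/2})+o(n^{-1/2})$.
\end{Pro}

The leading terms are the familiar ones of \cite{C00,BR10,HS07,S22}. What we need is their validity on the whole orthant under a moment condition.

\section{Bayesian adaptive bandwidths: exact form and moment threshold}\label{S3}

For $x,u>0$, put
\[
D=D(x,u)=x\log(x/u)+u-x,\qquad \Delta=\Delta(x,u)=|\sqrt x-\sqrt u|.
\]
Let $q^\sigma(\eta)=G^\sigma_{x,\eta}(u)IG_{\alpha,\beta}(\eta)$ and $M_r^\sigma=\int_0^\infty\eta^rq^\sigma(\eta)\,d\eta$ for $r=0,1$. A subscript $ijk$ means that $(x,u,\beta,\sigma)=(X_{ik},X_{jk},\beta_k,\sigma_k)$. Expanding \eqref{post} gives
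\begin{equation}\label{mix}
\pi(\be\mid\bX_i)=\sum_{j\ne i}A_{ij}\prod_k\frac{q_{ijk}(\eta_k)}{M_{0,ijk}},\qquad
\widehat h_{ik}=\sum_{j\ne i}A_{ij}\frac{M_{1,ijk}}{M_{0,ijk}},
\end{equation}
where the weights $A_{ij}\propto p(\bX_j;\widehat\theta_n)^{-1}\prod_kM_{0,ijk}$ sum to one over $j\neq i$. The next result evaluates every term of \eqref{mix}, for any start and any $n\ge2$.

\begin{Pro}\label{P2}
Let $x,u,\alpha,\beta>0$ and $r\in\{0,1\}$.

(i) Put $\varphi(\tau)=1-\tau\cot\tau+\log(\tau/\sin\tau)$ and $C_\tau=\beta+D+x\varphi(\tau)$. Then
\[
q^1(\eta)=\frac{\alpha\beta^\alpha}{\pi}\int_0^\pi C_\tau^{-\alpha-1}IG_{\alpha+1,C_\tau}(\eta)\,d\tau,\qquad
M^1_r=\frac{\alpha^{1-r}\beta^\alpha}{\pi}\int_0^\pi C_\tau^{r-\alpha-1}\,d\tau .
\]

(ii) Define polynomials by $P_0=1$ and $P_{m+1}(y)=y\{(2m+1)P_m(y)-(y-1)P_m'(y)\}$. If $\alpha$ is an integer and $m=\alpha-r$, then
\[
M_r^1=\frac{\beta^\alpha}{\Gamma(\alpha)}\,\frac{P_m(y)}{x^{m+1}(y-1)^{2m+1}},\qquad y=-W_{-1}\Big(-\frac ux\,e^{-(u+\beta)/x}\Big)>1,
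\]
where $W_{-1}$ is the lower real branch of Lambert's function.

(iii) One has $q^0(\eta)=(x/u)q^1(\eta)$ for $\eta\le x/2$, and
\[
M_r^0=\frac xuM_r^1+\frac{\beta^\alpha x^{r-\alpha-1}}{\Gamma(\alpha)}\int_0^2t^{\alpha-r}e^{-\beta t/x}\big\{g_{1+t^2/4}(ut/x)-g_t(ut/x)\big\}\,dt .
\]

(iv) If $\alpha>1/2$, then $(\beta+D)/\alpha<M_1^1/M_0^1<(\beta+D)/(\alpha-1/2)$. If $\alpha>5$, then for both types
\begin{equation}\label{sand}
\frac{\beta+\Delta^2/2}{\alpha+4}\le\frac{M_1^\sigma}{M_0^\sigma}\le\frac{\beta+2D}{\alpha-5}.
\end{equation}
\end{Pro}

The interior terms of \cite[Proposition 3]{S22} are recovered by replacing $\varphi(\tau)$ with $\tau^2/2$, integrating over $(0,\infty)$, and dropping the integral in (iii). The special-function identities behind (i) and (ii) are not new. The first is the integral of Nuttall and Bouwkamp \cite{NB}; see \cite{BKKK} for Laplace transforms of this kind and \cite{CGHJK} for the derivatives of $W$.

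We now turn to the estimator \eqref{est}. Put
\[
\gamma_k^*=\max(2/a,\,1/b_k),\qquad \overline B_n=\sup\{\|B_{\be}\|:\ \bh/2\le\be\le2\bh\},
\]
where inequalities between vectors are componentwise.

\begin{Pro}\label{P3}
Assume (a1)--(a3), and take any combined kernel.

(i) Suppose that $\gamma_k>\gamma_k^*$ for all $k\in\I$ and that $v_n\to0$. Then
\[
\|\widehat f_n-\widetilde f_n\|=o_P\big(\overline B_n+v_n^{1/2}\big),
\]
and $\|\widehat f_n-f\|\to0$ in probability. If $f$ is smooth, then
\[
\|\widehat f_n-f\|^2=\Big\|\sum_kh_k\Psi_k\Big\|^2+Vv_n+o_P\Big(\sum_kh_k^2+v_n\Big).
\]

(ii) Suppose that $\gamma_k<\gamma_k^*$ for a direction $k$ in which the start is exponential. Then there is $\varepsilon>0$ such that, for every $r\in[1,\infty]$,
\[
\limsup_{n\to\infty}\PP\big\{\|\widehat f_n-f\|_{L^r}\ge\exp(n^\varepsilon)\big\}>0 .
\]
This probability tends to one if $t\mapsto\PP(X_{1k}>t)$ is regularly varying. The same conclusions hold for $\widetilde f_n$ if $\gamma_k<1/b_k$.

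(iii) Suppose that $\gamma_k>\gamma_k^*$ for all $k\in\I$, that the $\beta_k$ stay bounded away from zero, and that $v_n\not\to0$. Then $\widehat f_n$ does not converge to $f$ in probability, either in $L^1$ or in $L^2$.
\end{Pro}

For the prior $\alpha=n^{2/5}$, $\beta_k=1$ of \cite{S22}, one has $a=b_k=2/5$, $\gamma_k^*=5$ and $v_n\sim n^{d/5-1}$. So, for an exponential start and outside the boundary case $\min_k\gamma_k=5$,
\[
\widehat f_n\text{ is consistent in }L^2\quad\Longleftrightarrow\quad d\le4\ \text{ and }\ \min_k\gamma_k>5 .
\]
Its rate is $n^{-4/(d+4)}$ only for $d=1$. With fixed $\beta_k$, the shape $\alpha=n^{2/(d+4)}$ restores that rate for smooth $f$, and the threshold becomes $d+4$. Taking $\alpha=n^{4/(d+4)}$ with the same prior means lowers the threshold to $(d+4)/2$, which is that of the fixed bandwidth.

The proof of (ii) uses only \eqref{sand} and the consistency of $\widehat\theta_n$. It therefore also applies to the approximate interior bandwidths of \cite{S22}, which are averages of $(\beta_k+D)/(\alpha-1/2)$.

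By (i), the first-order error is governed by the prior mean and the kernel types, so these should be learned from the data. We use the classical hold-out device; see, e.g., \cite{W99}. Fix $a>0$ and $\alpha=\lceil n^a\rceil$, and set aside $m=\lceil n/\log n\rceil$ observations. From the others, compute $\widehat\theta_n$ and the estimators \eqref{est} for all $2^d$ kernels and all prior means with coordinates in $\{(1+1/\log n)^{-j}:j\ge0\}\cap[n^{-2},1]$. Let $f_n^*$ be the candidate $g$ that minimizes $\|g\|^2-2m^{-1}\sum g(\bX_j)$, the sum running over the observations set aside.

\begin{Pro}\label{P4}
Assume (a1) and (a2).

(i) If $f$ is smooth and $\gamma_k>\max\{2/a,(d+4)/2\}$ for $k\in\I$, then
\[
n^{4/(d+4)}\|f_n^*-f\|^2\le\min_{\sigma_1,\ldots,\sigma_d}\ \inf_{c_1,\ldots,c_d>0}\Big\{\Big\|\sum_kc_k\Psi_k\Big\|^2+V\prod_kc_k^{-1/2}\Big\}+o_P(1).
\]

(ii) Let $f$ have smoothness $(s_1,\ldots,s_d)$, and put $1/s=\sum_k1/s_k$ and $b_k=2s/\{s_k(2s+1)\}$. If $\gamma_k>\max(2/a,1/b_k)$ for $k\in\I$, then $\|f_n^*-f\|^2=O_P(n^{-2s/(2s+1)})$.
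\end{Pro}

The exponent in (ii) is the usual anisotropic minimax exponent \cite{GL11}, and $f_n^*$ does not use the $s_k$.

\section{Illustrative examples}\label{S4}

\emph{Exact and approximate bandwidths.} Take $d=1$, $n=2$, $\alpha=1$ and the standard kernel. Since $P_1(y)=y$, the Bayesian bandwidth at the observation $x$ is $x(y-1)^2/y$. If $\beta+D=(1-\log2)x$, then $y=2$ and the bandwidth is exactly $x/2$. Stirling's approximation gives $2(1-\log2)x\approx0.614x$.

\emph{A Pareto tail.} Let $f(x)=\gamma(1+x)^{-\gamma-1}$ with $\gamma>5/2$. Use an exponential start fitted by maximum likelihood, with $\alpha=n^{2/5}$ and $\beta=1$. This density is smooth, so the squared error of $\widetilde f_n$ is of order $n^{-4/5}$. For $\gamma>5$, the squared error of $\widehat f_n$ is equivalent to it. For $\gamma<5$, it exceeds every power of $n$ with probability tending to one.

\emph{Identical margins may call for different kernels.} Let $f(\bx)=4e^{-2x_1-2x_2}$, which is Scenario E of \cite{S22}, and $p\equiv1$. Then $\Psi_k=2(x_k-\sigma_k)f$, and $f^2$ is the density of two independent exponential variables of rate $4$. Hence
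\[
\|c_1\Psi_1+c_2\Psi_2\|^2=4(c_1^2a_1+c_2^2a_2+2c_1c_2r_1r_2),\qquad r_k=\tfrac14-\sigma_k,\quad a_k=\tfrac1{16}+r_k^2 .
\]
For fixed $c_1c_2$, the minimum is $8c_1c_2\Lambda$ with $\Lambda=\sqrt{a_1a_2}+r_1r_2$. The infimum over $c_1,c_2$ in Proposition \ref{P4}(i) is thus proportional to $\Lambda^{1/3}$. Now $16\Lambda$ equals $19$ for two standard kernels, $3$ for two modified kernels, and $2\sqrt5-3$ for one of each. With optimal bandwidths, the pure kernels are therefore asymptotically worse than the combined one by factors of about $2.35$ and $1.27$. A rule that chooses each type from its own margin, as suggested in \cite{S22}, misses this gain, whereas $f_n^*$ achieves it.

\section{Concluding remarks}\label{S5}

The Bayesian bandwidths of combined gamma kernels can be computed without approximation, and the estimator built on them has a sharp moment threshold. With an exponential start and heavy-tailed data, the results suggest taking a large prior shape and validating the prior mean.

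Some questions remain. We have not decided the case $\gamma_k=\gamma_k^*$. Assumption (a2) excludes starts that vanish or have a pole at the origin. Our error bounds hold in probability at each density, and we do not claim uniformity over classes.

\section*{Appendix: Proofs}

Constants $c,C>0$ may change from line to line, and $n$ is large. Put
\[
\nu_h(u)=h+\sqrt{hu},\qquad \cE_h(x,u)=\nu_h(u)^{-1}e^{-c\Delta^2/h},\qquad \cE_{\bh}(\bx,\bu)=\prod_k\cE_{h_k}(x_k,u_k).
\]
The constant $c$ in $\cE$ may also be decreased, finitely many times. Since $\nu_h(x)\le\nu_h(u)(1+\Delta/\sqrt h)$, this convention allows us to exchange $x$ and $u$ in upper bounds by $\cE$. The inequality $\log y\le y-1$ gives $\Delta^2\le D\le(x-u)^2/u$.

\begin{Lem}\label{L1}
Let $G=G^\sigma_{x,h}(u)$ and $S=-h\,\partial_h\log G$, with $x,u,h>0$.

(a) $G\le1/h$ and $(1+|S|)G\le C\cE_h(x,u)$.

(b) $-4-2D/h\le S\le5-\Delta^2/(2h)$. If $\sigma=1$, then $1/2<S+D/h<1$.

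(c) If $N\ge2$, $u,h\in[1/N,N]$ and $\Delta^2\le4h$, then $G\ge N^{-C}$.

(d) Suppose that, for all $k\in\I$, $\eta_k$ is small enough and $\eta_ku_k\le2$. Then $e^{2|\bx-\bu|_\mu}\cE_{\be}\le C\cE_{\be}$ and, for $\theta\in\Theta$,
\[
K^\theta_{\be}+\sum_k|\eta_k\partial_{\eta_k}K^\theta_{\be}|\le C\cE_{\be},\qquad |K^\theta_{\be}-K^{\theta_0}_{\be}|\le C|\theta-\theta_0|\cE_{\be}.
\]
\end{Lem}

\noindent\textbf{Proof.} A gamma law of shape at least one is an exponential law convolved with a probability law, so $G\le1/h$. Put $t=x/h$, $z=u/h$ and $\psi(t)=t^te^{-t}/\Gamma(1+t)\asymp(1+\sqrt t)^{-1}$. Then
\begin{equation}\label{form}
G^1_{x,h}(u)=h^{-1}\psi(t)e^{-D/h},\qquad G^0_{x,h}(u)=(x/u)\,G^1_{x,h}(u)\quad\text{if }t\ge2 .
\end{equation}
In both cases $S+D/h=t\{\log t-\Gamma'(t)/\Gamma(t)\}$, which lies in $(1/2,1)$ by the classical digamma bounds. For $t\ge2$ we also have $\log(x/u)\le1+D/(2h)$. This proves (a) and (b) in these cases.

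Let now $\sigma=0$ and $t<2$. Since $\Gamma'/\Gamma\in[-0.58,0.43]$ on $[1,2]$,
\[
S=\kappa(t)+\tfrac12t^2\log z-z\quad\text{with }0\le\kappa(t)\le3.2 .
\]
From $2\log z\le z/2+0.8$ and $\Delta^2/h\le2+z$ we get $S\le4-z/2\le5-\Delta^2/(2h)$. If $z\le1$, then $S\ge t\log z-z\ge-1-D/h$. If $z>1$, then $S\ge-z$ and $D/h\ge z/2-1.8$. This gives (b). As $t^2|\log z|z^{t^2/4}\le4$ for $z\le1$, we have $(1+|S|)G\le Ch^{-1}e^{-z/2}$, which gives (a).

In (c), $|\sqrt t-\sqrt z|\le2$. If $t\ge16$, then $4/9\le t/z\le4$ and $D/h\le(t-z)^2/z\le36$, so \eqref{form} gives the claim. If $t<16$, then $N^{-2}\le z\le36$ and $1\le\rho_\sigma(t)\le17$, so $g_{\rho_\sigma(t)}(z)\ge cN^{-32}$.

For (d), if $\eta$ is small then
\[
2\mu|x-u|\le2\mu\Delta^2+4\mu\sqrt u\,\Delta\le c\Delta^2/(2\eta)+Cu\eta .
\]
This is the first claim. The others follow from it, (a) and (a2). $\blacksquare$

\medskip
Partition the orthant into \emph{cells} $Q=\prod_k[m_k^2h_k,(m_k+1)^2h_k)$, with integers $m_k\ge0$. For $\bu\in Q$, the volume satisfies $|Q|\asymp\prod_k\nu_{h_k}(u_k)$ and $|Q|\ge\prod_k\sqrt{h_ku_k}$. For weights $\lambda_1,\ldots,\lambda_n\ge0$, put
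\[
\|\lambda\|_*^2=\sum_Q\frac1{|Q|}\Big(\frac1n\sum_{i:\,\bX_i\in Q}\lambda_i\Big)^2 .
\]
When a direction $k$ is fixed, $\bx^v$ denotes $\bx$ with $x_k$ replaced by $v$.

\begin{Lem}\label{L2}
(a) The integrals of $\cE_{\be}$ in either variable, and the $L^2$ operator norm of this kernel, are bounded uniformly in $\be$.

(b) For arbitrary $\be_i\ge\bh/2$, one has $\|n^{-1}\sum_i\lambda_i\cE_{\be_i}(\cdot,\bX_i)\|\le C\|\lambda\|_*$.

(c) Let $h_k\to0$ and $U_ng(\bx)=\int U_n(\bx,v)g(\bx^v)\,dv$, where $0\le U_n(\bx,v)\le C\cE_{h_k}(x_k,v)$ and $\int U_n(\bx,v)\,dv\to U(\bx)$ almost everywhere. Then the $U_n$ are uniformly bounded on $L^2$, and $U_ng\to Ug$ for every $g\in L^2$.
\end{Lem}

\noindent\textbf{Proof.} Let $\mathcal M$ be the maximal operator over rectangles with sides parallel to the axes. It is bounded on $L^2$, by the Hardy--Littlewood theorem applied in each coordinate. For $\eta\ge h/2$ and $m\ge2$, the interval $I_m=\{x:\Delta(x,u)\le m\sqrt\eta\}$ contains the cell of $u$ and has length at most $4m^2\nu_\eta(u)$. Moreover, $\cE_\eta(\cdot,u)\le\nu_\eta(u)^{-1}\sum_{m\ge2}e^{-c(m-2)^2}1_{I_m}$. Hence, for $\bu\in Q$ and $\be\ge\bh/2$,
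\[
\int\cE_{\be}(\bx,\bu)|g(\bx)|\,d\bx\le C\inf_Q\mathcal Mg\le C|Q|^{-1/2}\|1_Q\mathcal Mg\| .
\]
The first inequality, with $\bh=\be$, gives (a). Summing over the observations and applying the Cauchy--Schwarz inequality over the cells gives (b) by duality. In (c), $|U_ng|$ is likewise dominated by a multiple of the maximal function of $g$ in direction $k$. For continuous compactly supported $g$, the convergence holds almost everywhere, hence in $L^2$. The general case follows by density. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{P1}.} The moment condition gives $n\PP(h_kX_{1k}>1)\to0$ for $k\in\I$. So, with probability tending to one,
\[
\widetilde f_n-f=B_{\bh}+\frac1n\sum_i\zeta_i,\qquad \zeta_i=K^\circ_{\bh}(\cdot,\bX_i)-\E K^\circ_{\bh}(\cdot,\bX_1).
\]
Lemmas \ref{L1}(d) and \ref{L2}(a) give
\begin{equation}\label{var}
\E\langle\zeta_1,g\rangle^2\le C\|g\|^2,\qquad \|\E K^\circ_{\bh}(\cdot,\bX_1)\|\le C,\qquad \|K^\circ_{\bh}(\cdot,\bu)\|^2\le Cnv_n\prod_ku_k^{-1/2}.
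\end{equation}
Hence $\langle B_{\bh},n^{-1}\sum_i\zeta_i\rangle=O_P(\|B_{\bh}\|n^{-1/2})$, and $n^{-2}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle$ has second moment $O(v_n/n)$. Both terms are $o_P(\|B_{\bh}\|^2+v_n)$, because $nv_n\to\infty$.

At $x=u+y\sqrt{hu}$, formula \eqref{form} shows that $\sqrt{hu}\,G^\sigma_{x,h}(u)$ tends to the standard normal density at $y$ as $h\to0$. By domination through $\cE$, it follows that $(nv_n)^{-1}\|K^\circ_{\bh}(\cdot,\bu)\|^2\to\prod_k(4\pi u_k)^{-1/2}$. By \eqref{var} and (a1), $(nv_n)^{-1}\|\zeta_1\|^2\to\prod_k(4\pi X_{1k})^{-1/2}$ in mean. The law of large numbers yields $n^{-2}\sum_i\|\zeta_i\|^2=\{V+o_P(1)\}v_n$, which proves the expansion in (i).

For the bias, let $T_k$ act in direction $k$ with kernel $\{p(\bx)/p(\bx^v)\}G^{\sigma_k}_{x_k,h_k}(v)$, restricted to $h_kv\le2$ if $k\in\I$. By Lemmas \ref{L1}(d) and \ref{L2}(c), the $T_k$ are uniformly bounded and tend strongly to the identity $I$. Telescoping gives
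\begin{equation}\label{tel}
B_{\bh}=\sum_kT_1\cdots T_{k-1}(T_k-I)(f\chi_{\bh})-f(1-\chi_{\bh}).
\end{equation}
The last term has squared norm at most $\|f\|_\infty\sum_{k\in\I}\PP(h_kX_{1k}>1)=o(1/n)$. In particular $\|B_{\bh}\|\to0$.

Let $\xi$ have density $G^\sigma_{x,h}$ and put $m_h(x)=\E\xi-x$. This equals $h$ if $\sigma=1$, and $h\{1-x/(2h)\}_+^2$ if $\sigma=0$. So $0\le m_h/h\le1$, $m_h(x)/h\to\sigma$ and $\E(\xi-x)^2/h\to x$. Let $J(x,v)$ be $\E(\xi-v)_+$ for $v\ge x$ and $\E(v-\xi)_+$ for $v<x$. Then $\int J(x,v)\,dv=\E(\xi-x)^2/2$. In these expectations $\Delta(x,\xi)\ge\Delta(x,v)$ and $|\xi-v|\le|\xi-x|\le C\nu_h(x)\{1+\Delta(x,\xi)^2/h\}$. Lemma \ref{L1}(a) therefore gives
\[
J(x,v)\le C\nu_h(x)e^{-c\Delta(x,v)^2/h}\le Ch(1+v)\cE_h(x,v).
\]
With $w_{\bh}=w\chi_{\bh}$, Taylor's formula reads
\[
(T_k-I)(f\chi_{\bh})=m_{h_k}(x_k)\,p\,\partial_kw_{\bh}+h_kU_n\{(1+x_k)\,p\,\partial_k^2w_{\bh}\},
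\]
where $U_n(\bx,v)=\{p(\bx)/p(\bx^v)\}J(x_k,v)/\{h_k(1+v)\}$, with the same restriction on $v$. Lemma \ref{L2}(c) applies with $U=x_k/\{2(1+x_k)\}$. The functions $(1+x_k)\partial_k^j\chi_{\bh}$, $j=1,2$, are uniformly bounded and tend to zero pointwise. Hence, for smooth $f$, $h_k^{-1}(T_k-I)(f\chi_{\bh})\to\Psi_k$ in $L^2$, and \eqref{tel} gives (ii). The same formula shows that $\|(T_k-I)(g\chi_{\bh})\|\le Ch_k\|g\|_{(k)}$ for every $g$. Writing $f=(f-g)+g$ in the $k$th term of \eqref{tel} gives (iii). $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{P2}.} (i) Let $\mathcal C$ be the curve $z=(\tau/\sin\tau)e^{\mathrm i\tau}$, $|\tau|<\pi$. On it, $z-1-\log z=-\varphi(\tau)$. Also $dz/z$ has imaginary part $d\tau$ and a real part that is odd in $\tau$. Hankel's formula for $1/\Gamma$ thus gives
\begin{equation}\label{hank}
\psi(t)=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{t(z-1-\log z)}\frac{dz}z=\frac1\pi\int_0^\pi e^{-t\varphi(\tau)}d\tau .
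\end{equation}
Insert this in \eqref{form} and multiply by $IG_{\alpha,\beta}$ to obtain $q^1$. The formula for $M_r^1$ follows, since $IG_{\alpha+1,C_\tau}$ has mean $C_\tau/\alpha$.

(ii) For $\lambda>0$, \eqref{hank} and Fubini's theorem give
\[
\int_0^\infty e^{-\lambda t}\psi(t)\,dt=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{dz}{z(\lambda-z+1+\log z)} .
\]
The region to the right of $\mathcal C$ is $\{Re^{\mathrm i\tau}:R>\tau/\sin\tau\}$. There, $\operatorname{Im}(z-\log z)=R\sin\tau-\tau$ vanishes only for $\tau=0$. So the only pole is the root $y>1$ of $y-1-\log y=\lambda$, with residue $-1/(y-1)$. The integrand is $O(|z|^{-2})$, and closing the contour clockwise gives the value $1/(y-1)$. Since $dy/d\lambda=y/(y-1)$, differentiating $m$ times yields
\[
\int_0^\infty t^me^{-\lambda t}\psi(t)\,dt=\frac{P_m(y)}{(y-1)^{2m+1}} .
\]
By the substitution $t=x/\eta$, $M_r^1$ is $\beta^\alpha x^{-m-1}/\Gamma(\alpha)$ times this integral at $\lambda=(\beta+D)/x$. Finally, $ye^{-y}=e^{-1-\lambda}=(u/x)e^{-(u+\beta)/x}$.

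(iii) For all $\eta$ one has $(x/u)G^1_{x,\eta}(u)=\eta^{-1}g_{x/\eta}(u/\eta)$, and this is $G^0_{x,\eta}(u)$ when $\eta\le x/2$. Substitute $t=x/\eta$ in the integral of the difference over $\eta>x/2$.

(iv) The function $s\mapsto s^{\alpha-1}e^{-\beta s}G^\sigma_{x,1/s}(u)$ is $C^1$ and vanishes at $0$ and $\infty$, by Lemma \ref{L1}(a). Its derivative integrates to zero, which means that
\[
\beta M_0^\sigma=\int_0^\infty\eta\,(\alpha-1+S)\,q^\sigma(\eta)\,d\eta ,
\]
with $S$ evaluated at $h=\eta$. All four bounds now follow from Lemma \ref{L1}(b). $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{P3}.} (i) Choose $\kappa_k>1/\gamma_k$, with $\kappa_k<\min(a/2,b_k)$ for $k\in\I$. Put $\varrho_n=n^{-1/2}\log n$, so that $\varrho_n^2=o(v_n)$. By (a1), (a2) and Markov's inequality, the event
\[
\Omega_n=\{n^{-3}\le X_{ik}\le n^{\kappa_k}\text{ for all }i,k\}\cap\{|\widehat\theta_n-\theta_0|\le\varrho_n\}
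\]
has probability tending to one. We work on $\Omega_n$. By \eqref{mix} and \eqref{sand},
\begin{equation}\label{crude}
h_k/2\le\widehat h_{ik}\le2h_k+C\alpha^{-1}n^{\kappa_k}\log n .
\end{equation}
Thus $n^{\kappa_k}\max_i\widehat h_{ik}\to0$ for $k\in\I$. Consequently Lemma \ref{L1}(d) applies at $\bu=\bX_i$, both for $\be=\widehat\bh_i$ and for all $\be\le3\bh$. For the latter, $\chi_{\be}(\bX_i)=1$.

\emph{Step 1: localization of the prior.} Let $\delta=\alpha^{-1/5}$ and $H=\{\be:|\eta_k/h_k-1|\le\delta\text{ for all }k\}$. Under $\Pi$, the variable $(\alpha-1)h_k/\eta_k$ is gamma with shape $\alpha$. Chernoff's bound gives $\Pi(H^c)\le C\exp(-c\alpha^{3/5})$, and each fixed moment of $\eta_k/h_k$ and $h_k/\eta_k$ stays bounded. By Lemma \ref{L1}(a) and (a2), $\ell_i(\be)\le\exp(\alpha^{1/2})\prod_k\eta_k^{-1}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{tail}
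\int_{H^c}(1+\eta_k/h_k)\{1+\ell_i(\be)\}\,d\Pi\le\epsilon_n:=\exp(-c\alpha^{3/5}),
\end{equation}
and $\epsilon_n$ is smaller than any power of $n$.

\emph{Step 2: bandwidths of non-isolated observations.} Put $\iota_i=1$ if $\bX_i$ is alone in its cell, and $\iota_i=0$ otherwise. Define
\[
N_i=\int_H\ell_i\,d\Pi,\qquad e_i=\int_H|\ell_i-f(\bX_i)|\,d\Pi,\qquad \omega_i=\min\{1,e_i/f(\bX_i)\}.
\]
Suppose that $\bX_j$, $j\ne i$, lies in the cell of $\bX_i$. Then $|\bX_i-\bX_j|_\mu\le1$, and Lemma \ref{L1}(c) gives $N_i\ge n^{-C}$. The integral $\int_H(\eta_k/h_k-1)\ell_i\,d\Pi$ is at most $\delta N_i$ in absolute value. It is also at most $\delta e_i+C\epsilon_n$, by \eqref{tail} and because $\eta_k/h_k-1$ has prior mean zero. Moreover $N_i\ge\frac34f(\bX_i)-e_i$, so that $\min(1,e_i/N_i)\le4\omega_i$. Using \eqref{tail} once more,
\[
|\widehat h_{ik}/h_k-1|\le4\delta\omega_i+\varrho_n\qquad\text{whenever }\iota_i=0 .
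\]
By Lemma \ref{L1}(d) and the mean value theorem, $|K^{\widehat\theta_n}_{\widehat\bh_i}-K^{\theta_0}_{\bh}|(\cdot,\bX_i)$ is then at most $C(\delta\omega_i+\varrho_n)\cE_{\bh}(\cdot,\bX_i)$. When $\iota_i=1$, it is at most $C(\cE_{\widehat\bh_i}+\cE_{\bh})(\cdot,\bX_i)$. Lemma \ref{L2}(b) and \eqref{crude} yield
\begin{equation}\label{three}
\|\widehat f_n-\widetilde f_n\|\le C\big(\delta\|\omega\|_*+\varrho_n\|1\|_*+\|\iota\|_*\big).
\end{equation}

\emph{Step 3: the last two terms.} Let $F_Q=\int_Qf$. By (a1), $n^{-1}\sum_QF_Q/|Q|\le Cv_n$. So $\E\|1\|_*^2\le\|f\|^2+Cv_n$, and $\varrho_n\|1\|_*=o_P(v_n^{1/2})$. Next,
\[
\E\|\iota\|_*^2=n^{-2}\sum_Q|Q|^{-1}\,nF_Q(1-F_Q)^{n-1}.
\]
At most $C_Rnv_n$ cells meet $[1/R,R]^d$, and each has $|Q|^{-1}\le C_Rnv_n$. They contribute at most $C_R^2v_n^2=o(v_n)$. The other cells contribute at most $v_n\E\{\prod_kX_{1k}^{-1/2};\,\bX_1\notin[1/R,R]^d\}$. As $R$ is arbitrary, $\E\|\iota\|_*^2=o(v_n)$.

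\emph{Step 4: the first term.} The $\omega_i$ are dependent, so we leave out two observations. Put
\[
e(\bx)=\int_H\Big|\frac1{n-1}\sum_{j\ge3}K^\circ_{\be}(\bx,\bX_j)-f(\bx)\Big|\,d\Pi+\frac{C\varrho_n}n\sum_{j\ge3}\cE_{\bh}(\bx,\bX_j).
\]
This function is independent of $(\bX_1,\bX_2)$. By \eqref{var}, Lemma \ref{L2}(b) and Step 3, $\E\|e\|^2\le C(\overline B_n^2+v_n)$. On $\Omega_n$, if $\bX_1,\bX_2\in Q$, Lemma \ref{L1}(d) gives $e_i\le e(\bX_i)+C/(n|Q|)$ for $i=1,2$. Integrating first over $\bX_1$ and $\bX_2$,
\begin{align*}
\E(\omega_1\omega_2;\,\Omega_n,\ \bX_1,\bX_2\in Q)
&\le\E\Big(\int_Q\min\Big\{f,\ e+\frac C{n|Q|}\Big\}\Big)^2\\
&\le\E\Big(\int_Qe+\min\{F_Q,C/n\}\Big)^2\le2|Q|\,\E\int_Qe^2+\frac{CF_Q}n .
\end{align*}
Divide by $|Q|$, sum over the cells, and add the diagonal terms, which total at most $Cv_n$. This gives $\E(\|\omega\|_*^2;\Omega_n)\le C(\overline B_n^2+v_n)$. Since $\delta\to0$, the first claim follows from \eqref{three}. The other two follow from Proposition \ref{P1}, which applies to every sequence of bandwidths between $\bh/2$ and $2\bh$.

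\smallskip
(ii) Fix $q\in(\gamma_k,\gamma_k^*)$. Let $\mathcal A_n$ be the event that some observation $\bu=\bX_i$ satisfies
\[
u_k\ge n^{1/q}\quad\text{and}\quad\Delta(u_k,X_{jk})^2\ge u_k/\log n\ \text{ for all }j\ne i .
\]
We first show that $\limsup\PP(\mathcal A_n)>0$. Put $\overline F(t)=\PP(X_{1k}>t)$. Since $q>\gamma_k$, the sequence $2^{mq}\overline F(2^m)$ is unbounded. At its late record times, $t=2^m$ satisfies $\overline F(t)\ge t^{-q}$ and $\overline F(t/2)\le2^q\overline F(t)$. Take $n=\lfloor1/\overline F(t)\rfloor\le t^q$. The probability that one $X_{ik}$ exceeds $t$ while all the others are at most $t/2$ is $n\overline F(t)\{1-\overline F(t/2)\}^{n-1}\ge c$, and this event implies $\mathcal A_n$. If $\overline F$ is regularly varying, the maximum exceeds $n^{1/q}$ with probability tending to one, and the ratio of the second largest value to it has a limit law carried by $(0,1)$. In that case $\PP(\mathcal A_n)\to1$.

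With probability tending to one, $\widehat\theta_n\in\Theta$ and all the $X_{jl}$ lie in $[n^{-C},n^C]$. By \eqref{sand}, so do all the $\widehat h_{jl}$, for a larger $C$. If $\mathcal A_n$ also occurs, \eqref{sand} gives
\[
u_k\widehat h_{ik}\ge c\Big(n^{1/q}h_k+\frac{n^{2/q}}{\alpha\log n}\Big)\ge n^{4\varepsilon}
\]
for some $\varepsilon\in(0,1/(2q))$, because $1/q>\min(a/2,b_k)$. Consider the box
\[
u_k-2n^{2\varepsilon}\le x_k\le u_k-n^{2\varepsilon},\qquad u_l\le x_l\le u_l+\min(1,\widehat h_{il})\quad(l\ne k).
\]
It lies in the orthant and has volume at least $n^{-C}$. On it, $\Delta(x_l,u_l)^2\le4\widehat h_{il}$ for every $l$. So the product of the gamma kernels is at least $n^{-C}$ by Lemma \ref{L1}(c), while $L_{\widehat\theta_n}(\bx,\bu)\ge cn^{2\varepsilon}-C$. The $i$th term of \eqref{est} alone gives $\widehat f_n\ge n^{-C}\exp(cn^{2\varepsilon})$ on the box. Since $f$ is bounded, the claim follows. For $\widetilde f_n$, take $q\in(\gamma_k,1/b_k)$ and replace $\widehat\bh_i$ by $\bh$.

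\smallskip
(iii) Pass to a subsequence on which $n\prod_kh_k^{1/2}\le C$, and work on $\Omega_n$. Given $R>1$ and $r<1/(2R)$, call $i$ \emph{regular} if $\bX_i\in[1/R,R]^d$ and another observation lies within distance $r$ of $\bX_i$. For that pair, $D\le2Rr^2$ in each coordinate. Since $1/\eta_k\le C\alpha$ on $H$, \eqref{form} gives $N_i\ge n^{-C}\exp(-CRr^2\alpha)$. The argument of Step 1 gives $\int_{\eta_k>2h_k}(\eta_k/h_k)\ell_i\,d\Pi\le e^{-c\alpha}$. Hence, for $r=r(R)$ small enough, $\widehat\bh_i\le3\bh$ for every regular $i$.

By Lemmas \ref{L1}(d) and \ref{L2}(a), we can therefore write
\[
\widehat f_n\le Y_n+Z_n,\qquad Y_n=\frac Cn\sum_i\cE_{\bh}(\cdot,\bX_i),
\]
where $Z_n\ge0$ and $\int Z_n$ is at most $C$ times the proportion of irregular indices. The constants do not depend on $R$. The expectation of that proportion tends to $\PP(\bX_1\notin[1/R,R]^d)$.

Fix a compact set $\mathcal K\subset(0,\infty)^d$ of positive measure on which $f\ge c_1>0$. For $\bx\in\mathcal K$, the set $\{\bu:\Delta(x_k,u_k)\le A\sqrt{h_k}\text{ for all }k\}$ has probability at most $C_A/n$. It thus contains no observation with probability at least $c_A>0$. Conditionally on this, the mean of $Y_n(\bx)$ is at most $Ce^{-cA^2}$. For a large fixed $A$, Markov's inequality gives $\PP\{Y_n(\bx)\le c_1/2\}\ge c_2>0$ for all $\bx\in\mathcal K$. So, with probability at least $c_2/2$, the set $\{\bx\in\mathcal K:Y_n(\bx)\le c_1/2\}$ has measure at least $c_2|\mathcal K|/2$. On this event and $\Omega_n$,
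\[
\int_{\mathcal K}|\widehat f_n-f|\ge c_1c_2|\mathcal K|/4-\int Z_n .
\]
For $R$ large, the right side stays bounded away from zero with probability at least $c_2/4$. This rules out convergence in $L^1(\mathcal K)$, hence in $L^1$ and in $L^2$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{P4}.} Condition on the observations used to build the candidates, with $\widehat\theta_n\in\Theta$. There are $N=O(\log^{2d}n)$ candidates. They lie in $L^2$, because $G^\sigma_{x,\eta}(u)$ is bounded and decays faster than exponentially in $x$. Let $g_0$ be the candidate closest to $f$, and put
\[
Z=\max_{g\ne g_0}\frac{|m^{-1}\sum(g-g_0)(\bX_j)-\int(g-g_0)f|}{\|g-g_0\|}.
\]
Bounding the maximum of the squares by their sum gives $\E Z^2\le N\|f\|_\infty/m$. By the definition of $f_n^*$,
\[
\|f_n^*-f\|^2-\|g_0-f\|^2\le2Z\|f_n^*-g_0\|\le2Z\big(\|f_n^*-f\|+\|g_0-f\|\big).
\]
Hence $\|f_n^*-f\|\le\|g_0-f\|+O_P(n^{-1/2}\log^{d+1}n)$, and the last term is negligible at both stated rates.

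For any $c_k>0$ and $b_k\in(0,2)$, the grid contains prior means with $h_k\sim c_kn^{-b_k}$, and $(n-m)/n\to1$. For (i), take $b_k=2/(d+4)$, apply Proposition \ref{P3}(i) to each fixed choice of the $\sigma_k$ and $c_k$, and pass to the infimum. For (ii), take the stated $b_k$ and $c_k=1$. Then $h_k^{s_k}$ and $v_n$ are both of order $n^{-2s/(2s+1)}$, and Propositions \ref{P1} and \ref{P3}(i) give the result. $\blacksquare$

\begin{thebibliography}{99}\small

\bibitem{BR10} T. Bouezmarni, J.V.K. Rombouts, Nonparametric density estimation for multivariate bounded data, \emph{J. Statist. Plann. Inference} 140 (2010) 139--152.

\bibitem{B00} M.J. Brewer, A Bayesian model for local smoothing in kernel density estimation, \emph{Stat. Comput.} 10 (2000) 299--309.

\bibitem{BKKK} J. Burridge, A. Kuznetsov, M. Kwa\'snicki, A.E. Kyprianou, New families of subordinators with explicit transition probability semigroup, \emph{Stochastic Process. Appl.} 124 (2014) 3480--3495.

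\bibitem{C00} S.X. Chen, Probability density function estimation using gamma kernels, \emph{Ann. Inst. Statist. Math.} 52 (2000) 471--480.

\bibitem{CGHJK} R.M. Corless, G.H. Gonnet, D.E.G. Hare, D.J. Jeffrey, D.E. Knuth, On the Lambert $W$ function, \emph{Adv. Comput. Math.} 5 (1996) 329--359.

\bibitem{GL11} A. Goldenshluger, O. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, \emph{Ann. Statist.} 39 (2011) 1608--1632.

\bibitem{HS07} M. Hagmann, O. Scaillet, Local multiplicative bias correction for asymmetric kernel density estimators, \emph{J. Econometrics} 141 (2007) 213--249.

\bibitem{HG95} N.L. Hjort, I.K. Glad, Nonparametric density estimation with a parametric start, \emph{Ann. Statist.} 23 (1995) 882--904.

\bibitem{KS21} C.C. Kokonendji, S.M. Som\'e, Bayesian bandwidths in semiparametric modelling for nonnegative orthant data with diagnostics, \emph{Stats} 4 (2021) 162--183.

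\bibitem{NB} A.H. Nuttall, Problem 85-16: A conjectured definite integral, \emph{SIAM Rev.} 27 (1985); solution by C.J. Bouwkamp, \emph{SIAM Rev.} 28 (1986).

\bibitem{O26} F. Ouimet, Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target, arXiv:2602.10103 (2026).

\bibitem{SG81} E.F. Schuster, G.G. Gregory, On the nonconsistency of maximum likelihood nonparametric density estimators, in: \emph{Computer Science and Statistics: Proc. 13th Symposium on the Interface}, Springer, 1981, 295--298.

\bibitem{SK22} S.M. Som\'e, C.C. Kokonendji, Bayesian selector of adaptive bandwidth for multivariate gamma kernel estimator on $[0,\infty)^d$, \emph{J. Appl. Stat.} 49 (2022) 1692--1713.

\bibitem{S22} S.M. Som\'e, C.C. Kokonendji, S. Adjabi, N.A. Mamode Khan, S. Beddek, Multiple combined gamma kernel estimations for nonnegative data with Bayesian adaptive bandwidths, arXiv:2202.09314 (2022).

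\bibitem{S25} S.M. Som\'e, C.C. Kokonendji, F.G.B. Libengu\'e Dob\'el\'e-Kpoka, An effective estimation of multivariate density functions using extended-beta kernels with Bayesian adaptive bandwidths, arXiv:2502.05366 (2025).

\bibitem{W99} M.H. Wegkamp, Quasi-universal bandwidth selection for kernel density estimators, \emph{Canad. J. Statist.} 27 (1999) 409--420.

\end{thebibliography}
\end{document}
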